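# The limiting shape and the memory of a mailbox with a quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** We impose a quota on the Poisson email model of Gabrielli and Caldarelli: the mailbox holds at most $K$ mails, and on overflow the mail of lowest priority is deleted. As $K\to\infty$, the equilibrium distribution of priorities, viewed in a window of width $1/K$ around the critical point, converges to a random distribution with a unimodal step density. We compute the joint law of its peak and of the limiting time that the mailbox needs to forget its initial state. In the limit, the fraction of mail above the peak is uniform and independent of the position of the peak. The forgetting time has an explicit Laplace transform for each $K$, and its mean is asymptotic to $(5\zeta(3)/\pi^2-1/6)K^2$. Its limit law gives a series for the distribution of the uniform distance from Brownian motion on $[0,1]$ to the nearest affine function.

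*Keywords:* self-organized criticality, priority queue, push-out, Brownian convex hull, Chebyshev approximation.

*MSC 2020:* 60K25, 60J65, 82C27.

## 1 Introduction

### 1.1 Description of the model

In the model of Gabrielli and Caldarelli [GC09], mails with independent priorities arrive faster than they are answered, and the receiver always answers the most urgent one. Below a critical priority, the backlog grows forever. Formentin and Swart [FS16] proved that just above this priority, the rescaled equilibrium backlog converges to $s\mapsto\sup_{t\ge0}(B_t-st)$, where $B$ is Brownian motion.

Their mailbox has unlimited room. We ask what happens when it is full in the literal sense, so that the least urgent mail must be thrown away. What is its shape, and for how long does it remember its past?

Fix a *quota* $K\ge1$. Let $\Pi_{\rm in}$ and $\Pi_{\rm out}$ be independent Poisson sets of intensity one on $(-\infty,0]\times\mathbb R$ and $\mathbb R$. For $\lambda>0$, the mailbox with arrival rate $\lambda$ is a subset $Y^\lambda(t)$ of $[-\lambda,0]$ with at most $K$ elements. It evolves as follows.

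1. If $(p,t)\in\Pi_{\rm in}$ and $p\ge-\lambda$, then $p$ is added at time $t$. If this results in $K+1$ elements, the smallest is deleted. This may be $p$ itself.
2. If $t\in\Pi_{\rm out}$, then the largest element, if there is one, is removed at time $t$.

Under these rules, no mail affects a mail of higher priority. As in [FS16], we can therefore treat all arrival rates at once. There is a process $Y(t)\subset(-\infty,0]$, with at most $K$ elements, whose restriction to $[-\lambda,0]$ is $Y^\lambda(t)$ for every $\lambda$. We call $Y$ the *mailbox with quota $K$*.

### 1.2 The memory of the mailbox

Run the mailbox through the Poisson events in the time interval $[-t,0]$, starting from each possible initial state. The *memory* $T_K$ is the infimum of those $t$ for which the final state is always the same. By stationarity, it has the law of the time after which all mailboxes driven by the same Poisson sets agree.

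**Proposition 1 (Loss of memory).** *There is a $\delta>0$ such that*
$$\mathbb P[T_K>nK^2]\le(1-\delta)^n\qquad(K,n\ge1).\tag{1}$$
*For $\lambda>0$ and $q\geq0$, set $D_0=0$, $D_1=1$ and $D_{j+1}=(1+\lambda+q)D_j-\lambda D_{j-1}$. Then*
$$\int_0^\infty e^{-qt}\,\mathbb P[T_K>t]\,dt=\int_0^\infty\lambda^{K-1}\Big(\frac{D_1+\dots+D_K}{D_KD_{K+1}}\Big)^2\sum_{j=1}^KD_jD_{K+1-j}\;d\lambda.\tag{2}$$

Let $Y_{\rm eq}$ be the common final state for $t>T_K$. By coupling from the past [PW96], its law is the unique invariant law. From any initial state, the total variation distance to this law at time $t$ is at most $\mathbb P[T_K>t]$. We write $N^\lambda:=|Y_{\rm eq}\cap[-\lambda,0]|$.

### 1.3 The limiting shape for a large quota

The critical point is $\lambda=1$. To magnify its neighbourhood, we put
$$\lambda_K(s):=e^{-2s/K},\qquad H^K_s:=K^{-1}N^{\lambda_K(s)}\qquad(s\in\mathbb R).$$
To first order this is the scaling of [FS16] with $\varepsilon=1/K$, but now both sides of the critical point are visible.

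Let $B$ be a standard Brownian motion and $B^s_t:=B_t-st$. Write $M_t(s)$ and $L_t(s)$ for the maximum and minimum of $B^s$ on $[0,t]$, and set
$$R_t(s):=M_t(s)-L_t(s),\qquad w(t):=\min_{s\in\mathbb R}R_t(s),\qquad T:=\inf\{t:w(t)\ge1\}.$$
Thus $w(t)$ is the vertical width of the narrowest strip, of any slope, that contains the graph of $B$ up to time $t$. We will see that $R_T$ has a unique minimizer $s_\star$ and that $R_T(s_\star)=1$. Define
$$H_s:=\begin{cases}\displaystyle\max_{0\le t\le T}(B_t-st)&\text{if }s\ge s_\star,\\[6pt]\displaystyle1+\min_{0\le t\le T}(B_t-st)&\text{if }s\le s_\star.\end{cases}\tag{3}$$

**Theorem 2 (Limiting shape).** *The mailboxes can be coupled to $B$ so that, in probability as $K\to\infty$,*
$$\sup_{s\in\mathbb R}|H^K_s-H_s|\to0\qquad\text{and}\qquad2K^{-2}T_K\to T.$$
*All moments of $2K^{-2}T_K$ converge as well. Almost surely, $\rho:=-H'$ is a strictly positive probability density on $\mathbb R$. It is a step function with locally finitely many jumps, nondecreasing to the left of $s_\star$ and nonincreasing to the right of $s_\star$.*

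We call $s_\star$ the *peak* and write $\rho_\pm:=\rho(s_\star\pm)$. Let
$$c(u):=\sum_{n\ge1}(-1)^{n+1}\pi^2n^2e^{-\pi^2n^2u/2}\qquad(u>0)$$
be the density of the time that a three-dimensional Bessel process needs to go from $0$ to $1$. Our main result is the joint law of the peak and the memory.

**Theorem 3 (The peak).** *The mass $H_{s_\star}$ above the peak is uniform on $[0,1]$ and independent of $s_\star$, and*
$$\mathbb P[s_\star\in ds]=\frac{s\coth s-1}{\sinh^2s}\,ds.\tag{4}$$
*Given $s_\star=s$ and $H_{s_\star}=1-x$, the following three objects are independent.*

1. *The pair $(\rho_-\wedge\rho_+,1_{\{\rho_+<\rho_-\}})$, which is distributed as the time and place at which a Brownian motion with drift $-s$, started at $x$, leaves $(0,1)$.*
2. *The jump $|\rho_+-\rho_-|$, which has a density proportional to $u\,c(u)e^{-s^2u/2}$.*
3. *The difference $T-(\rho_-\vee\rho_+)$, which has a density proportional to $c(u)e^{-s^2u/2}$.*

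Without a quota, the jumps of the density have intensity $ds/s$ [Gro83, FS16]. A quota removes the singularity at the critical point.

**Theorem 4 (Steps of the density).** *Consider the pairs $(s,\ell)$ such that $s\ne s_\star$ and $\rho$ has a jump of absolute size $\ell$ at $s$. Their mean measure is*
$$\ell\sum_{n\ge1}\pi^2n^2e^{-(\pi^2n^2+s^2)\ell/2}\,ds\,d\ell.\tag{5}$$
*In particular, their positions have intensity $s^{-1}\coth s-\sinh^{-2}s$.*

This intensity equals $2/3$ at the origin and is asymptotic to $1/|s|$ at infinity.

### 1.4 The limit law of the memory

By Brownian scaling, $T$ has the law of $(2\Delta)^{-2}$, where
$$\Delta:=\min_{a,s\in\mathbb R}\;\max_{0\le t\le1}|B_t-a-st|$$
is the error of the best uniform approximation of $B$ by an affine function. Let $E_1(v):=\int_v^\infty e^{-u}u^{-1}du$. For $\theta>0$, set
$$\Psi_\theta(n):=\frac43\Big(4n+2-\frac{n-1}{\theta n}\Big)e^{-\theta n}-4nE_1(\theta n),\qquad\chi_\theta(n):=\frac{\theta n+2}{3\theta n^2}\,e^{-\theta n},$$
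$$Q(\theta):=1+\sum_{k\ge1}\big[\Psi_\theta(k^2+k)+\chi_\theta(k^2+k)-\Psi_\theta(k^2)\big].$$

**Theorem 5 (Law of the memory).** *For all $t,r>0$,*
$$\mathbb P[T>t]=Q(2/t)\qquad\text{and}\qquad\mathbb P[\Delta<r]=Q(8r^2).\tag{6}$$
*Moreover,*
$$\mathbb E[T]=\frac{10\,\zeta(3)}{\pi^2}-\frac13=0.8846\ldots,\tag{7}$$
$$\mathbb P[T\le t]\sim8e^{-2/t}\quad(t\downarrow0),\qquad\mathbb P[T>t]\sim\tfrac43\pi^2\sqrt{2\pi}\;t^{5/2}e^{-\pi^2t/2}\quad(t\to\infty).\tag{8}$$

Together with Theorem 2, this gives $\mathbb E[T_K]\sim(5\zeta(3)/\pi^2-1/6)K^2$.

### 1.5 Discussion and overview

Finite priority queues with push-out have been studied for two classes of customers, for example in [AVS05]. Queues with a continuum of priorities and unlimited room appear in [MZB16, ABKR18]. For a single $\lambda$, the number of mails above $-\lambda$ is an $M/M/1/K$ queue, and formula (9) below is a version of the explicit two-sided reflection map [KLRS07]. The peak and the memory depend on all values of $\lambda$ together.

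The closest earlier results concern Brownian motion in a strip. The distribution function of (4) is the probability that a Brownian motion with drift falls by one before it rises by one, which was computed by Hadjiliadis and Večeř [HV06]. Lifshits and Podchishchailov [LiP24] found the same density for the slope of the Brownian taut string studied in [LS15, Sch18]. So the density (4) is known. The contribution of Theorem 3 is the joint law.

The distance from $B$ to the *constant* functions is half its range, whose law is due to Feller [Fel51]. We are not aware of an earlier determination of the law of $\Delta$, or of $\mathbb E[T]$.

This mean has a use outside queueing. Cut $[0,t]$ into as few intervals as possible, so that on each of them $B$ is within $\varepsilon$ of some affine function. Greedy cutting is optimal, and it produces i.i.d. lengths distributed as $4\varepsilon^2T$. As $t\to\infty$, the average length therefore tends a.s. to
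$$\Big(\frac{40\,\zeta(3)}{\pi^2}-\frac43\Big)\varepsilon^2=3.538\ldots\,\varepsilon^2.$$
Creutzig, Müller-Gronbach and Ritter [CMR07] express the asymptotic error of free-knot splines through mean lengths of this kind. Formula (7) evaluates the one for degree one and the uniform norm. In the analysis of learned indexes, Ferragina, Lillo and Vinciguerra [FLV20] bound the optimal length from below by prescribing the line, which gives $\varepsilon^2$ in these units.

Groeneboom's theorem [Gro83] describes the full law of the shape without a quota. We obtain no comparable description of the joint law of all the steps of $\rho$, and leave this as an open problem.

Our main tool is a change of variables. The function $R_t$ is convex, and its derivative is the signed time between the maximum and the minimum of $B^s$. This turns an integral over widths, in which the slope is random, into an integral over deterministic slopes, where the Cameron–Martin formula applies.

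After preparations in Subsections 2.1 and 2.2, we prove Theorem 2 in Subsection 2.3. Theorems 3 and 5 are proved in Subsections 2.4 and 2.5, using a lemma whose proof is postponed to Subsection 2.6. Theorem 4 is proved in Subsection 2.7, and the proof of Proposition 1 is completed in Subsection 2.8.

## 2 Proofs

### 2.1 The backward walks

A path $\omega$ has a *rise* of size $r$ if $\omega_v-\omega_u=r$ for some $u<v$, and a *fall* of size $r$ if $-\omega$ has such a rise. Its *range* is its maximum minus its minimum. Define
$$Z^\lambda(t):=\big|\Pi_{\rm in}\cap([-\lambda,0]\times[-t,0])\big|-\big|\Pi_{\rm out}\cap[-t,0]\big|.$$
When $\lambda$ increases, rises can only grow and falls can only shrink. Let $\sigma^\lambda$ be the first $t$ for which the range of $Z^\lambda$ on $[0,t]$ equals $K$.

**Lemma 6 (Range formula).** *Almost surely, $T_K=\sup_{\lambda>0}\sigma^\lambda$, and for all $\lambda>0$,*
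$$N^\lambda=\max_{[0,\sigma^\lambda]}Z^\lambda=\sup_{t\ge0}\Big[\max_{[0,t]}Z^\lambda\wedge\Big(K+\min_{[0,t]}Z^\lambda\Big)\Big].\tag{9}$$
*The supremum is attained at $t=\sigma^\lambda$. Moreover, (1) holds.*

**Proof.** The number of mails in $[-\lambda,0]$ changes by the monotone maps $n\mapsto(n+1)\wedge K$ and $n\mapsto(n-1)\vee0$. These numbers, for all $\lambda$, determine the mailbox.

If $t<\sigma^\lambda$, then there are two consecutive initial values for which no truncation occurs during $[-t,0]$. They lead to different final values.

On the other hand, the path $u\mapsto\max_{[0,\sigma^\lambda]}Z^\lambda-Z^\lambda(u)$, read from $u=\sigma^\lambda$ down to $u=0$, stays in $\{0,\dots,K\}$. It is therefore a trajectory of the chain, and it visits both $0$ and $K$. By monotonicity, trajectories below it have merged with it once it visits $0$, and trajectories above it have merged with it once it visits $K$. This proves the formula for $T_K$ and the first equality in (9).

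Of the two terms in the square brackets, the first is nondecreasing in $t$ and the second is nonincreasing. They agree at $\sigma^\lambda$, which gives the second equality.

If $Z^1$ has both a rise and a fall of size $K$ in $[0,t]$, then $\sigma^\lambda\le t$ for every $\lambda$. The probability that this happens within a given interval of length $K^2$ is positive for each $K$, and bounded away from zero by the central limit theorem. Using $n$ disjoint intervals, we obtain (1). ∎

### 2.2 The narrowest strip

The function $M_t$ is convex. Its right and left derivatives at $s$ are minus the first and minus the last time at which $B^s$ is maximal on $[0,t]$. Arguing similarly for $L_t$, we see that the convex function $R_t$ satisfies
$$\begin{aligned}\partial^+R_t(s)&=(\text{last time of the minimum})-(\text{first time of the maximum}),\\ \partial^-R_t(s)&=(\text{first time of the minimum})-(\text{last time of the maximum}).\end{aligned}\tag{10}$$
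For $t>0$ these derivatives never vanish, because $B$ is not linear on $[0,t]$. Also, $R_t(s)\ge|B_t-st|$. Hence $R_t$ has a unique minimizer, and $w$ is continuous and nondecreasing with $w(0)=0$.

If some $B^s$ has both a rise and a fall of size one in $[0,t]$, then $w(t)\ge1$. It follows that $0<T<\infty$, that $R_T(s_\star)=1$, and that $t<T$ if and only if $w(t)<1$. We set $\sigma_s:=\inf\{t:R_t(s)=1\}$, so that $\sigma_s\le T$.

We will use the following known description of the concave majorant; see [Gro83], [PR12, Theorem 1] and [BP11, Section 2].

**(G)** Let $\Gamma$ be an independent exponential time with mean one. The concave majorant of $B$ on $[0,\Gamma]$ consists of linear faces. Record for each face its slope $s$, its length $\ell$, and the excursion $\omega$ of the majorant minus $B$. These triples form a Poisson set with intensity
$$(2\pi\ell)^{-1/2}e^{-(1+s^2/2)\ell}\,ds\,d\ell\;P^{\rm ex}_\ell(d\omega),\tag{11}$$
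where $P^{\rm ex}_\ell$ is the law of a Brownian excursion of length $\ell$. The path is recovered by arranging the faces in order of decreasing slope.

By scaling, (G) implies that for each fixed $t$, the functions $M_t$ and $L_t$ are a.s. piecewise linear with locally finitely many pieces.

**Lemma 7 (Geometry of the shape).** *Almost surely, the following statements hold.*

1. *If $s>s_\star$, then every maximizer of $B^s$ on $[0,T]$ lies before $\sigma_s$, and $B^s$ is at its running minimum at time $\sigma_s$. If $s<s_\star$, the same holds with maximum and minimum interchanged.*
2. *For all $s$, one has $H_s=\sup_{t\ge0}\big[M_t(s)\wedge(1+L_t(s))\big]$, with the supremum attained at $\sigma_s$.*
3. *The numbers $\rho_+$ and $\rho_-$ are the first times at which $B^{s_\star}$ attains its maximum and its minimum on $[0,T]$, respectively. One has $\sigma_{s_\star}=\rho_+\vee\rho_-<T$.*
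4. *The function $\rho$ has the properties stated in Theorem 2.*

**Proof.** For $s>s_\star$, all rises of $B^s$ in $[0,T]$ are smaller than one. If $v$ is a maximizer, then $R_v(s)=B^s_v-L_v(s)<1$, so $v<\sigma_s$. The range can only reach one through a fall. By symmetry, this proves part 1.

It follows that $H_s=M_{\sigma_s}(s)=1+L_{\sigma_s}(s)$ for $s\neq s_\star$. The same holds at $s_\star$ because $R_T(s_\star)=1$. Part 2 now follows as in Lemma 6.

The identification of $\rho_\pm$ follows from (3) and the formulas for the derivatives of $M_T$ and $L_T$. Since $\partial^-R_T(s_\star)<0<\partial^+R_T(s_\star)$, formula (10) shows that both times are smaller than $T$. This proves part 3.

For $s>s_\star$, the maximizers of $B^s$ on $[0,T]$ are at most $\rho_+$. For $s<s_\star$, the minimizers are at most $\rho_-$. So in (3) we may replace $T$ by a rational number in $(\rho_+\vee\rho_-,T)$, which shows that $\rho$ is a step function with locally finitely many jumps.

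Unimodality follows from the convexity of $M_T$ and the concavity of $L_T$. Since $B_t/t$ is unbounded in both directions as $t\downarrow0$, no $B^s$ has an extremum at time zero, and so $\rho>0$. Finally, (3) gives $H_{-\infty}=1$ and $H_{+\infty}=0$. ∎

### 2.3 The diffusive limit

**Proof of Theorem 2.** In view of Lemma 7, only the convergence remains to be proved. Set
$$Z_K(s,t):=K^{-1}Z^{\lambda_K(s)}(K^2t/2).$$
By Donsker's theorem and Skorohod's representation, we can arrange that $Z_K(0,\cdot)\to B$ locally uniformly a.s. The variable $K|Z_K(s,t)-Z_K(0,t)|$ is Poisson with mean asymptotic to $K|s|t$. It is monotone in $t$, and in $s$ on either side of zero. The law of large numbers on a finite grid therefore gives
$$Z_K(s,t)\to B^s_t\quad\text{locally uniformly in }(s,t),\tag{12}$$
in probability. This is the approximation used in [FS16]. By passing to subsequences, we may assume that (12) holds a.s.

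Choose $t_0$ such that $B$ has a rise and a fall larger than one in $[0,t_0]$. For large $K$, the same is true of $Z_K(0,\cdot)$. The suprema in the rescaled formula (9) and in Lemma 7 may then be restricted to $t\le t_0$, for all $s$ simultaneously. So (12) implies that $H^K\to H$ locally uniformly. These functions are monotone with values in $[0,1]$, and $H$ has limits $1$ and $0$. Hence the convergence is uniform on $\mathbb R$.

For $t>0$, let $w_K(t)$ be the infimum over $s$ of the range of $Z_K(s,\cdot)$ on $[0,t]$. This range is at least $|Z_K(s,t)|$, and $Z_K(s,t)$ is monotone in $s$. By (12), the infimum can thus be restricted to a compact set that does not depend on $K$, for large $K$. It follows that $w_K(t)\to w(t)$.

By scaling, $\mathbb P[w(t)=1]=\mathbb P[w(1)=t^{-1/2}]$, which vanishes for all but countably many $t$. So a.s. $w(t)\ne1$ on a dense set of times. By Lemma 6, $2K^{-2}T_K>t$ if and only if $w_K(t)<1$. We conclude that $2K^{-2}T_K\to T$. The moments converge by (1). ∎

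### 2.4 The peak

For a Brownian motion started at $x\in(0,1)$, let $f_x(u)\,du$ be the probability of leaving $(0,1)$ through $0$ at a time in $du$. Write $\hat g(\gamma):=\int_0^\infty e^{-\gamma^2u/2}g(u)\,du$, and put $\beta(u):=u\,c(u)$. The first two formulas below are classical, and the third follows by differentiation:
$$\hat f_x(\gamma)=\frac{\sinh\gamma(1-x)}{\sinh\gamma},\qquad\hat c(\gamma)=\frac{\gamma}{\sinh\gamma},\qquad\hat\beta(\gamma)=\frac{\cosh\gamma-\gamma^{-1}\sinh\gamma}{\sinh^2\gamma}.\tag{13}$$
Comparing transforms, we find that
$$2\int_0^1f_{1-y}*f_y\,dy=\beta.\tag{14}$$

Consider a continuous path $\omega$ on $[0,t]$ with $\omega_0=0$ and range $h>0$. Let $a$ and $a'$ be the first times of its minimum and its maximum. Its *normalized coordinates* are
$$\xi(\omega)=(x,y,u_1,u_2,u_3):=\Big(\frac{-\min\omega}h,\ \frac{\omega_t-\min\omega}h,\ \frac a{h^2},\ \frac{a'-a}{h^2},\ \frac{t-a'}{h^2}\Big).$$
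For $t<T$, the equation $R_t(s)=1$ has two solutions. We denote the smaller one by $s(t)$.

**Lemma 8 (The strip of least slope).** *Under the measure $1_{\{t<T\}}\,d\mathbb P\,dt$, the pair $\big(s(t),\xi(B^{s(t)}|_{[0,t]})\big)$ has the density*
$$2\,e^{s(x-y)-s^2(u_1+u_2+u_3)/2}\,f_x(u_1)\,\beta(u_2)\,f_{1-y}(u_3)\tag{15}$$
*on $\mathbb R\times(0,1)^2\times(0,\infty)^3$.*

We prove this lemma in Subsection 2.6.

**Proof of Theorem 3.** Fix $t$, work on the event $\{t<T\}$, and write $s=s(t)$. Since $\partial^+R_t(s)<0$, every minimizer of $B^s$ on $[0,t]$ precedes every maximizer. Let $\nu$ be the first time from $t$ onwards at which $B^s$ equals $L_t(s)$ or $M_t(s)$. By (10), we have $w<1$ on $[t,\nu)$. There are two cases.

- If $B^s_\nu=L_t(s)$, then on $[0,\nu]$ the path $B^s$ has range one, a rise of size one and a fall of size one. Hence $T=\nu$ and $s_\star=s$. By Lemma 7, $\rho_-<\rho_+\le t$.
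- If $B^s_\nu=M_t(s)$, then (10) still gives $w(\nu)<1$, so $\nu<T$. By the strong Markov property, $B^s$ a.s. exceeds $M_t(s)$ immediately after $\nu$. Hence $R_T(s)>1$ and $s_\star\ne s$.

Conversely, suppose that $\rho_-<\rho_+\le t<T$. Then $B^{s_\star}$ has range one and a rise of size one on $[0,t]$. So $R_t>1$ to the left of $s_\star$, and $s_\star=s(t)$. We have shown that, up to a null set,
$$\{\rho_-<\rho_+\le t<T\}=\big\{t<T,\ B^{s(t)}_\nu=L_t(s(t))\big\}.\tag{16}$$
On this event, in the coordinates of Lemma 8,
$$1-H_{s_\star}=x,\qquad\rho_-=u_1,\qquad\rho_+-\rho_-=u_2,\qquad T-\rho_+=u_3+(\nu-t).$$

Given the path up to time $t$, the probability that the first case occurs with $\nu-t\in du$ is $e^{sy-s^2u/2}f_y(u)\,du$. We multiply (15) by this expression, put $v:=u_3+u$, and integrate out $y$ and $u_3$ using (14). The result is
$$e^{sx-s^2(u_1+u_2+v)/2}f_x(u_1)\,\beta(u_2)\,v\,c(v).$$
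Integrating the indicator of the left-hand side of (16) over $t$ produces the weight $T-\rho_+=v$, which is positive by Lemma 7. We divide by this weight. It follows that on $\{\rho_-<\rho_+\}$, the vector $(s_\star,\,1-H_{s_\star},\,\rho_-,\,\rho_+-\rho_-,\,T-\rho_+)$ has the density
$$\big[e^{sx-s^2u_1/2}f_x(u_1)\big]\,\big[e^{-s^2u_2/2}\beta(u_2)\big]\,\big[e^{-s^2v/2}c(v)\big].\tag{17}$$

Replacing $B$ by $-B$ changes $H_s$ into $1-H_{-s}$ and interchanges $\rho_+$ and $\rho_-$. So on $\{\rho_+<\rho_-\}$ we get the corresponding formula with first factor $e^{-s(1-x)-s^2u_1/2}f_{1-x}(u_1)$.

The two first factors are the exit densities through $0$ and through $1$ of a Brownian motion with drift $-s$ started at $x$. Together they have mass one, for every $s$ and $x$. The other two factors have masses $\hat\beta(s)$ and $\hat c(s)$. Their product is the density (4) and does not depend on $x$. All claims of the theorem follow. ∎

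### 2.5 The law of the memory

**Proof of Theorem 5.** *The mean.* The total mass of (15) is $\mathbb E[T]$. Write $S=\sinh s$ and $C=\cosh s$. By (13),
$$\int_0^1e^{sx}\hat f_x(s)\,dx=e^s\int_0^1e^{-sy}\hat f_{1-y}(s)\,dy=\frac{e^s-S/s}{2S}.$$
After symmetrizing in $s$, we obtain $\mathbb E[T]=\frac12\int_{\mathbb R}F(s)\,ds$, where
$$\begin{aligned}F(s)&=\frac{(C-2S/s+CS^2/s^2)(C-S/s)}{S^4}\\&=\frac5{s^2S^2}+\frac d{ds}\Big(-\frac{\coth^3s}3+\frac3{2sS^2}-\frac1s+\frac{\coth s}{2s^2}\Big).\end{aligned}$$
The first expression shows that $F$ is analytic for $|\mathrm{Im}\,s|<\pi$ and decays like $s^{-2}$. So we may integrate along $\mathbb R+i\pi/2$ instead. The derivative term contributes $-2/3$. Summing the residues at $i\pi n$ gives
$$\int_{\mathbb R+i\pi/2}\frac{ds}{s^2\sinh^2s}=2\pi i\sum_{n\ge1}\frac{-2}{(i\pi n)^3}=\frac{4\zeta(3)}{\pi^2}.$$
This proves (7).

*The upper tail.* In (15) we have $t=u_1+u_2+u_3$. The integral over $s$ is Gaussian, and we find that for a.e. $t$,
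$$\mathbb P[T>t]=\sqrt{\frac{2\pi}t}\int_0^1\!\!\int_0^1e^{(x-y)^2/(2t)}\,p_{x,y}(t)\,dx\,dy,\qquad p_{x,y}:=2f_x*\beta*f_{1-y}.\tag{18}$$
The exponential factor lies between $1$ and $e^{1/(2t)}$. As $u\to\infty$,
$$\bar f(u):=\int_0^1f_x(u)\,dx=2\sum_{n\ge1\text{ odd}}e^{-\pi^2n^2u/2}\sim2e^{-\pi^2u/2},\qquad\beta(u)\sim\pi^2u\,e^{-\pi^2u/2}.$$
Hence $2(\bar f*\beta*\bar f)(t)\sim\frac43\pi^2t^3e^{-\pi^2t/2}$. Since $\mathbb P[T>t]$ is right-continuous, this proves the second formula in (8).

*The series.* For $0<z<1$, let $\kappa_z:=\int_0^{1-z}(p_{x,x+z}+p_{x+z,x})\,dx$. Then (18) reads
$$\mathbb P[T>t]=\sqrt{2\pi/t}\int_0^1e^{z^2/(2t)}\kappa_z(t)\,dz.\tag{19}$$
Now write $S=\sinh\gamma$ and $C=\cosh\gamma$. From (13) and the identity
$$2\sinh\gamma(1-x)\,\sinh\gamma y=\cosh\gamma(1+y-x)-\cosh\gamma(1-x-y),$$
we get
$$\hat\kappa_z(\gamma)=2\Big[(1-z)C\cosh\gamma z-\frac{S\cosh\gamma z-C\sinh\gamma z}\gamma\Big]\Big(\frac C{S^4}-\frac1{\gamma S^3}\Big).$$
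For $k\ge1$, the coefficients of $e^{-2k\gamma}$ in $1/S^2$, $C/S^3$ and $C^2/S^4$ are $4k$, $4k^2$ and $A_k:=\frac43(2k^3+k)$. Therefore
$$\hat\kappa_z(\gamma)=\sum_{k\ge1}\sum_{\eta=\pm1}e^{-\gamma(2k+\eta z)}\Big[(1-z)A_k-\frac{4k^2(2-z)+\eta A_k}\gamma+\frac{4k(1+\eta k)}{\gamma^2}\Big].\tag{20}$$

Let $\varphi_t(a):=(2\pi t)^{-1/2}e^{-a^2/(2t)}$. The functions $e^{-\gamma a}$, $e^{-\gamma a}/\gamma$ and $e^{-\gamma a}/\gamma^2$ are the transforms of $(a/t)\varphi_t(a)$, $\varphi_t(a)$ and $\int_a^\infty\varphi_t$. These are nonnegative and (20) converges absolutely, so we may invert term by term. Put $\theta:=2/t$ and $a:=2k+\eta z$. After multiplication by $\sqrt{2\pi/t}\,e^{z^2/(2t)}$, the three inverse transforms become
$$\frac{\theta^2}4(2k+\eta z)e^{-\theta k(k+\eta z)},\qquad\frac\theta2e^{-\theta k(k+\eta z)},\qquad\theta\int_k^\infty e^{-\theta v(v+\eta z)}\,dv.$$

The first two terms in the bracket of (20) thus contribute to (19) the amount
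$$\int_0^1g(z)e^{-\theta k(k+\eta z)}\,dz=G_{k,\eta}(0)e^{-\theta k^2}-G_{k,\eta}(1)e^{-\theta k(k+\eta)},$$
where, with $\mu:=\eta\theta k$,
$$g(z):=\frac{\theta^2}4A_k(1-z)(2k+\eta z)-\frac\theta2\big(4k^2(2-z)+\eta A_k\big),\qquad G_{k,\eta}:=\frac g\mu+\frac{g'}{\mu^2}+\frac{g''}{\mu^3}.$$
Evaluating at the endpoints gives
$$\begin{aligned}G_{k,1}(0)+G_{k,-1}(0)&=-\frac43\Big(4k^2+2-\frac{k^2-1}{\theta k^2}\Big),\\-G_{k,\eta}(1)&=\frac{8k(k+\eta)+4}3+\frac\eta{3k}-\frac{2(k^2-1)}{3\theta k^2}.\end{aligned}$$
In particular $-G_{1,-1}(1)=1$, which is the constant term of $Q$. The indices $(k,1)$ and $(k+1,-1)$ both produce the exponential $e^{-\theta n}$ with $n=k^2+k$, and
$$-G_{k,1}(1)-G_{k+1,-1}(1)=\frac43\Big(4n+2-\frac{n-1}{\theta n}\Big)+\frac{\theta n+2}{3\theta n^2}.$$

The third term in the bracket of (20) contributes
$$4k(k+\eta)\int_k^\infty\big(e^{-\theta v^2}-e^{-\theta v(v+\eta)}\big)\frac{dv}v.$$
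Summed over $\eta$, the first exponential gives $4k^2E_1(\theta k^2)$. For the second exponential, the index $(1,-1)$ gives zero, and pairing $(k,1)$ with $(k+1,-1)$ gives
$$-4n\int_k^\infty e^{-\theta v(v+1)}\Big(\frac1v+\frac1{v+1}\Big)dv=-4nE_1(\theta n).$$

Adding all contributions, we obtain $\mathbb P[T>t]=Q(2/t)$ for a.e. $t$, and then for all $t$ by right-continuity. Since $w(t)$ has the law of $2\sqrt t\,\Delta$, this proves (6). Finally, $1-Q(\theta)=8e^{-\theta}-4E_1(\theta)+O(e^{-2\theta})$ as $\theta\to\infty$, which gives the first formula in (8). ∎

### 2.6 Proof of Lemma 8

We need the joint law of the two extremes of Brownian motion and their locations. This is a variant of the classical decomposition at the maximum (see [CFS87]). We include a short derivation.

**Lemma 9 (Two extremes).** *Let $h$ be the range of $B$ on $[0,t]$. Under the measure $d\mathbb P\,dt$ restricted to $\{u_2>0\}$, the pair $(h,\xi(B|_{[0,t]}))$ has the density $2h\,f_x(u_1)\,c(u_2)\,f_{1-y}(u_3)$.*

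**Proof.** In this proof, $x,y,u_i$ denote the coordinates before division by $h$ or $h^2$. Let $\gamma_1,\gamma_2,\gamma_3>0$, and let $\phi$ be continuous with compact support in $\{(h,x,y):0<x,y<h\}$. We claim that
$$\begin{aligned}&\mathbb E\int_0^\infty1_{\{u_2>0\}}\,\phi(h,x,y)\,e^{-\sum_i\gamma_i^2u_i/2}\,dt\\&\qquad=2\int\phi(h,x,y)\,\frac{\sinh\gamma_1(h-x)}{\sinh\gamma_1h}\,\frac{\gamma_2}{\sinh\gamma_2h}\,\frac{\sinh\gamma_3y}{\sinh\gamma_3h}\,dh\,dx\,dy.\end{aligned}\tag{21}$$

Replace the minimum and maximum of $B$ by the lowest and highest points of $\varepsilon\mathbb Z$ visited before time $t$. Replace their times by the first visits to these points. The extremes on $[0,t]$ are a.s. attained only once. By dominated convergence, the modified left-hand side therefore converges to the original one as $\varepsilon\downarrow0$.

For grid values $0<x<h$, the event in question says that $x+B$ hits $0$ before $h$, then hits $h$ before $-\varepsilon$, and then stays in $(-\varepsilon,h+\varepsilon)$ until time $t$. By the strong Markov property, its contribution is
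$$\frac{\sinh\gamma_1(h-x)}{\sinh\gamma_1h}\cdot\frac{\sinh\gamma_2\varepsilon}{\sinh\gamma_2(h+\varepsilon)}\cdot\int_0^h\phi(h,x,y)\,\frac{2\sinh\gamma_3\varepsilon\;\sinh\gamma_3(y+\varepsilon)}{\gamma_3\sinh\gamma_3(h+2\varepsilon)}\,dy,$$
where the last fraction is the Green function of the interval. The sum over $x$ and $h$ is a Riemann sum for the right-hand side of (21).

By (13), formula (21) identifies the density. On normalizing the coordinates, $dx\,dy$ gives a factor $h^2$ and the middle term gives a factor $h^{-1}$. ∎

**Proof of Lemma 8.** Let $\Phi\ge0$ be measurable, and set
$$I(\Phi):=\mathbb E\int_0^T\Phi\big(s(t),\xi(B^{s(t)}|_{[0,t]})\big)\,dt.$$
Fix $t$ and abbreviate $\xi_s:=\xi(B^s|_{[0,t]})$. To the left of its minimizer, $R_t$ is a decreasing Lipschitz bijection onto $(w(t),\infty)$. Denote its inverse by $h\mapsto s_h$. The substitution $h=R_t(s)$ gives
$$\int_0^11_{\{w(t)<h\}}\,\Phi(hs_h,\xi_{s_h})\,dh=\int_{\mathbb R}1_{\{R_t(s)\le1\}}\,\big(-R_t'(s)\big)^+\,\Phi\big(R_t(s)s,\xi_s\big)\,ds.\tag{22}$$
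We integrate both sides with respect to $d\mathbb P\,dt$.

On the left, for each $h$ we pass to the Brownian motion $h^{-1}B_{h^2\cdot}$. This multiplies slopes by $h$, divides times by $h^2$ and leaves $\xi$ unchanged. The result is $\int_0^1h^2I(\Phi)\,dh=I(\Phi)/3$.

On the right, (10) shows that $-R_t'(s)=h^2u_2$ wherever the derivative exists, with $h=R_t(s)$. For fixed $s$, the law of $B^s|_{[0,t]}$ has, with respect to Wiener measure, the Cameron–Martin density
$$e^{-s\omega_t-s^2t/2}=e^{hs(x-y)-(hs)^2(u_1+u_2+u_3)/2}.$$
By Lemma 9, the right-hand side becomes
$$\int_0^1dh\int ds\int d\xi\;2h^3\,e^{hs(x-y)-(hs)^2(u_1+u_2+u_3)/2}f_x(u_1)\beta(u_2)f_{1-y}(u_3)\,\Phi(hs,\xi).$$
Taking $hs$ as a new variable, we see that this is one third of the integral of $\Phi$ against (15). ∎

### 2.7 The steps of the density

**Proof of Theorem 4.** A jump of $\rho$ of size $\ell$ at $s>s_\star$ means that the first and last maximizers of $B^s$ on $[0,T]$ have the form $v-\ell$ and $v$. By Lemma 7, $v<\sigma_s$.

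Let $\Gamma$ be as in (G). Let $\mathcal A_s$ be the event that $R_\Gamma(s)<1$ and that, after time $\Gamma$, the path $B^s$ reaches $M_\Gamma(s)-1$ before $M_\Gamma(s)$. If a jump at $s>s_\star$ satisfies $v<\Gamma<\sigma_s$, then $[v-\ell,v]$ carries a face of slope $s$ of the concave majorant on $[0,\Gamma]$, and $\mathcal A_s$ occurs.

Conversely, consider one of the countably many faces on $[0,\Gamma]$, and suppose that $\mathcal A_s$ occurs for its slope $s$. Then $B^s$ is at its running minimum at time $\sigma_s$, so $s\ge s_\star$ by Lemma 7. By the strong Markov property, the range of $B^s$ a.s. exceeds one immediately after $\sigma_s$. Since $\sigma_{s_\star}<T$ and $R_T(s_\star)=1$, this rules out $s=s_\star$. So the face comes from a jump as above.

Given $B$, the probability that $v<\Gamma<\sigma_s$ is $e^{-v}-e^{-\sigma_s}$. For measurable $\phi\ge0$, we conclude that
$$\mathbb E\sum_{\text{jumps with }s>s_\star}\phi(s,\ell)=\mathbb E\sum_{\text{faces on }[0,\Gamma]}\frac{\phi(s,\ell)\,1_{\mathcal A_s}}{e^{-v}-e^{-\sigma_s}}.\tag{23}$$

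We apply the Mecke formula [LaP17, Theorem 4.1] to the Poisson set in (G), which is independent of the increments of $B$ after $\Gamma$. Adding a point $(s,\ell,\omega)$ inserts the excursion $-\omega$ into $B^s$ at the time $v'$ of its maximum on $[0,\Gamma]$. The new path satisfies $\mathcal A_s$ if and only if the old one does and $\max\omega<1$. In that case $v=v'+\ell$, and $\sigma_s$ increases by $\ell$. Hence (23) equals
$$\int\phi(s,\ell)\,\frac{e^{-s^2\ell/2}}{\sqrt{2\pi\ell}}\;P^{\rm ex}_\ell[\max\omega<1]\;\mathbb E\Big[\frac{1_{\mathcal A_s}}{e^{-v'}-e^{-\sigma_s}}\Big]\,ds\,d\ell.$$

For fixed $s$, the event $\mathcal A_s$ a.s. says that $s>s_\star$ and that $\Gamma$ lies between the maximizer of $B^s$ on $[0,\sigma_s]$ and $\sigma_s$. Integrating out $\Gamma$, we see that the last expectation is $\mathbb P[s_\star<s]$. By symmetry, the jumps to the left of the peak give the same formula with $\mathbb P[s_\star>s]$. These two probabilities add up to one.

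The distribution of the excursion height [Chu76] is
$$P^{\rm ex}_\ell[\max\omega<1]=\sqrt{2\pi\ell^3}\,\sum_{n\ge1}\pi^2n^2e^{-\pi^2n^2\ell/2}.$$
This proves (5). Integrating (5) over $\ell$ gives
$$\sum_{n\ge1}\frac{4\pi^2n^2}{(\pi^2n^2+s^2)^2}=\frac1s\,\frac d{ds}(s\coth s)=\frac{\coth s}s-\frac1{\sinh^2s}.\qquad∎$$

### 2.8 A finite quota

**Proof of Proposition 1.** The bound (1) was proved in Lemma 6. To prove (2), fix $t>0$ and let $J$ be the set of $\lambda$ for which the range of $Z^\lambda$ on $[0,t]$ is less than $K$. By the monotonicity of rises and falls, $J$ is a bounded interval. By Lemma 6, it is nonempty precisely when $T_K>t$.

If $J\neq\emptyset$, there is exactly one point $(-\lambda,-u)\in\Pi_{\rm in}$ whose inclusion, as $\lambda$ increases, lifts the range from $K-1$ to $K$. If $J=\emptyset$, there is none. The Mecke formula therefore gives
$$\mathbb P[T_K>t]=\int_0^\infty d\lambda\int_0^tdu\;\mathbb P\big[\mathrm{range}(Z^\lambda)<K\le\mathrm{range}(Z^\lambda+1_{[u,\infty)})\big],\tag{24}$$
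with ranges taken on $[0,t]$. The event in (24) says that for some $i$, necessarily unique, the walk $i+Z^\lambda$ stays in $\{1,\dots,K\}$, visits $1$ before time $u$, and visits $K$ in $[u,t]$.

Consider the walk that steps up at rate $\lambda$ and down at rate $1$, killed at rate $q$ and on leaving $\{1,\dots,K\}$. Let $P(i,j)$ be the probability that it ever visits $j$ when started at $i$, and let $\mathcal G$ be its Green function. We split the path at its first visit to $1$, at time $u$, and at its next visit to $K$. The Laplace transform of (24) then becomes
$$\int_0^\infty d\lambda\sum_{i,j,l=1}^KP(i,1)\,\mathcal G(1,j)\,P(j,K)\,\mathcal G(K,l).\tag{25}$$

The functions $j\mapsto D_{K+1-j}$ and $j\mapsto\lambda^{-j}D_j$ solve the equation $\lambda f(j+1)+f(j-1)=(1+\lambda+q)f(j)$. They vanish at $K+1$ and at $0$, respectively. Moreover, $\mathcal G(j,1)$ and $\lambda\mathcal G(j,K)$ are the probabilities of exiting through $0$ and through $K+1$, and reversibility gives $\lambda^i\mathcal G(i,j)=\lambda^j\mathcal G(j,i)$. It follows that
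$$P(i,1)=\frac{D_{K+1-i}}{D_K},\quad\mathcal G(1,j)=\frac{\lambda^{j-1}D_{K+1-j}}{D_{K+1}},\quad P(j,K)=\frac{\lambda^{K-j}D_j}{D_K},\quad\mathcal G(K,l)=\frac{D_l}{D_{K+1}}.$$
Inserting these expressions into (25) gives (2). ∎
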